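\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ows}{\mathcal{OWS}}
\newcommand{\dows}{\mathcal{DOWS}}
\newcommand{\Cand}{\mathsf{Candidates}}
\newcommand{\TV}{\operatorname{TV}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Dense One-Way Sequences: An Optimal Separation between\\ Private Learning and Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum's one-way sequences form a concept class over $\bits^d$ that can be learned efficiently with differential privacy, but not online (Bun, NeurIPS 2020). These concepts are so sparse, however, that an online learner that merely memorizes makes at most $2^{\sqrt d}$ mistakes. We ask whether efficient private learnability always brings such savings. Assuming subexponentially secure one-way functions, it does not. For every constant $b$, we construct a class that is properly learnable in polynomial time, even with local privacy, on which every efficient online learner errs on a $1/2-d^{-b}$ fraction of the \emph{entire cube}.

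We also determine the advantage over coin flipping that remains. Up to a fixed polynomial in $d$, the best advantage that an efficient learner with $m$ samples guarantees is $1/m$ without privacy, $1/(\eps m)$ with $\eps$-differential privacy, and $1/(\eps\sqrt m)$ with $\eps$-local privacy.
\end{abstract}

\section{Introduction}

Differentially private PAC learning~\cite{DMNS06,KLNRS11} and mistake-bounded online learning~\cite{Lit88} apply to the same concept classes when computation is free~\cite{ABLMM22}. Gonen, Hazan, and Moran~\cite{GHM19} made one direction algorithmic for pure privacy, at a cost exponential in the number of samples. Bun then showed that a general polynomial-time conversion is impossible, using a class $\ows$ of ``one-way sequences'' due to Blum.

\begin{theorem}[Informal~\cite{Blum94,Bun20}]\label{thm:bun}
If one-way functions exist, then $\ows$ has an efficient pure-private PAC learner and no efficient online learner with polynomially many mistakes.
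\end{theorem}

How large is this gap? Over the domain $\bits^d$, any class can be learned online with $\frac12\cdot2^d$ expected mistakes, by remembering old labels and flipping a coin on new points. Say that an online learner has \emph{edge} $\gamma$ if it improves this to $(\frac12-\gamma)2^d$. By this measure $\ows$ is very easy. Each concept has at most $2^{\sqrt d}$ positive examples, so predicting $0$ on new points gives an edge exponentially close to $1/2$.

The sparsity comes from the mechanism behind the separation. Each informative example contains a secret key. The PAC learner succeeds because it is handed such examples, and the online learner fails because it cannot find them. This leaves room for a weak general conversion: perhaps every efficient private learner yields an online learner with $2^{o(d)}$ mistakes, or at least $o(2^d)$. This seems especially plausible if the online learner has time to enumerate the domain. We show that there is no such conversion.

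\begin{theorem}[Informal]\label{thm:dense}
Assume subexponentially secure one-way functions exist. For all constants $a,b\ge1$, there is a class over $\bits^d$ with a polynomial-time, proper, pure-private PAC learner, on which every online learner running in time $2^{d^a}$ makes at least $(\frac12-d^{-b})2^d$ expected mistakes. The adversary only has to list the cube in lexicographic order.
\end{theorem}

The term $d^{-b}$ cannot be made negligible. Every PAC learner gives some edge, and privacy can increase it. We find the tradeoff in each of three models.

\begin{theorem}[Informal]\label{thm:rates}
Let $m=\poly(d)$ and $0<\eps\le1$. Suppose $B\ge1$, where
\[
B=\begin{cases}m&\text{for PAC learners with $m$ samples,}\\
\eps m&\text{for $\eps$-differentially private learners with $m$ samples,}\\
\eps\sqrt m&\text{for $\eps$-locally private learners with $m$ samples.}\end{cases}
\]
Every efficient learner of the given kind can be converted into an efficient online learner with edge $\Omega(1/B)$. Under the assumption of Theorem~\ref{thm:dense}, some class has such a learner but no efficient online learner with edge above $q(d)/B$. Here $q$ is a polynomial that does not depend on $m$ or $\eps$.
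\end{theorem}

Thus for constant $\eps$, and up to the factor $q(d)$, central privacy offers an online learner nothing beyond PAC learnability. Local privacy offers a quadratic improvement.

Servedio and Tan~\cite{ST17} initiated the study of savings over the trivial bound $2^d$ in the mistake-bound model, focusing on specific circuit classes. Blum's construction has been adapted to replicable learning~\cite{KKVZ24} and to learning to sample~\cite{KLZ26}, and the separation opposite to Theorem~\ref{thm:bun} appears in~\cite{BCD24}. To our knowledge, the savings implied by private learnability have not been considered before. Section~\ref{sec:compare} relates our results to known conversions and oracle lower bounds.

\paragraph{Proof idea of Theorem~\ref{thm:dense}.}
Like Blum, we start from the pseudorandom function of~\cite{GGM86}. For each position $u$ it has a short \emph{token} that determines the bits before $u$ and keeps the bit at $u$ hidden. We cannot write tokens into the examples, since every string must be an example and a token is longer than $d$ bits. Instead we communicate tokens by erasing a few $1$'s from the truth table.

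A disperser assigns a small set of \emph{cells} to every point and every token. In a dyadic interval starting at $u$, we erase the $1$'s at points that share a cell with the token for $u$. Few points are affected, and the erasures up to $x$ are determined by the token for $x$. Hence the label of $x$ remains almost unpredictable from the earlier labels.

On the other hand, any sufficiently large set of positive points in the interval occupies more than half of the cells, no matter how the distribution selects those points. Only polynomially many tokens avoid all occupied cells, and we can list them. A PAC learner finds the last interval in which this happens and recovers all labels to its left. The sample has few distinct positive points to its right, so these can be memorized. Finally, finding occupied cells is a histogram problem, which can be solved privately.

\section{Preliminaries}

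Let $N=2^d$, and identify $\bits^d$ with the integers in $[0,N)$. A \emph{dyadic interval} is a set $[u,u+2^j)\subseteq[0,N)$ with $2^j\mid u$, and $u$ is its \emph{start}. For $0\le j\le d$, let $I_j(x)$ be the dyadic interval of length $2^j$ that contains $x$. The maximal dyadic subintervals of $[0,r)$ partition it and have distinct lengths. Likewise, $(r,N)$ is a disjoint union of at most $d$ dyadic intervals.

\subsection{PAC Learning}

A learner receives $m$ independent examples $(x,c(x))$, where $c\in\cC$ and the distribution of $x$ are unknown. The \emph{loss} of a hypothesis $h$ is $\Pr_x[h(x)\ne c(x)]$. An \emph{$(\alpha,\beta)$-PAC learner} outputs a hypothesis of loss at most $\alpha$ with probability at least $1-\beta$, for every concept and distribution. It is \emph{proper} if its output always lies in $\cC$. Time bounds apply to all samples, realizable or not, and include the time to evaluate the hypothesis.

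\subsection{Online Learning}

An adversary fixes $c\in\cC$ and presents points one at a time. The learner predicts each label and is then told its value. The learner has \emph{edge} $\gamma$ if its expected total number of mistakes is at most $(\frac12-\gamma)N$, for every $c$ and every adversary, over any number of rounds. We measure its running time per round.

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06,KLNRS11}]
An algorithm $L$ is \emph{$(\eps,\delta)$-differentially private} if
\[\Pr[L(S)\in T]\le e^\eps\Pr[L(S')\in T]+\delta\]
for all events $T$ and all samples $S,S'$ that differ in one example. We omit $\delta$ when it is $0$. An algorithm is \emph{$\eps$-locally private} if it sees each example only through one message, produced by an $\eps$-differentially private algorithm applied to that example alone. That algorithm may depend on public coins and on earlier messages.
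\end{definition}

We always take $0<\eps\le1$. We use the standard facts that privacy parameters add under composition and are preserved by post-processing.

\subsection{Pseudorandomness}

A generator $G:\bits^\lambda\to\bits^{2\lambda}$ is \emph{$(t,\nu)$-secure} if no circuit of size $t$ distinguishes its output from uniform with advantage above $\nu$. If there are one-way functions that are subexponentially secure against circuits, then by~\cite{HILL99} there are $\theta\in(0,1]$ and a polynomial-time generator that is $(2^{\lambda^\theta},2^{-\lambda^\theta})$-secure for all large $\lambda$. This is the only form in which we use the assumption.

We also need explicit dispersers with logarithmic seed length and logarithmic entropy loss.

\begin{theorem}[Ta-Shma, Umans, and Zuckerman~\cite{TUZ07}]\label{thm:disp}
There is an integer $C$ such that the following holds for all large $K$, with $D=K^C$. For every power of two $n\le2^K$, there are an integer $W\ge n/D$ and maps $\Gamma_1,\dots,\Gamma_D:\bits^K\to\Z_W$, computable in time $\poly(K)$, such that
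\[|A|\ge n\quad\Longrightarrow\quad|\Gamma(A)|>W/2\qquad\text{for every }A\subseteq\bits^K.\]
Here $\Gamma(A)=\{\Gamma_y(z):z\in A,\ 1\le y\le D\}$.
\end{theorem}

Note that $W<2nD$. We call the elements of $\Z_W$ \emph{cells}. For a string $z$ of at most $K$ bits, $\Gamma_y(z)$ and $\Gamma(z)$ refer to $z$ padded with zeros.

\section{Learnability of Dense One-Way Sequences}

The formal version of our separation is as follows.

\begin{theorem}\label{thm:main}
Assume subexponentially secure one-way functions exist, and fix $a\ge1$. There is a polynomial $p$ such that, for all large $d$ and all $\eta$ with $1/\eta\in\{2,\dots,2^d\}$, there is a class $\dows_{d,\eta}$ over $\bits^d$ with these properties.
\begin{enumerate}
\item For every online learner using time $2^{d^a}$ per round, some concept forces at least $(\frac12-\eta)2^d$ expected mistakes on the sequence $0,1,\dots,2^d-1$.
\item Concepts can be described and evaluated in time $\poly(d/\eta)$. Given a realizable sample $S$, a consistent concept can be found in time $\poly(d/\eta,|S|)$.
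\item There is a proper $\eps$-differentially private $(\alpha,\beta)$-PAC learner using $p(d)\log(2/\beta)/(\alpha\eps\eta)$ samples.
\item There is a proper $\eps$-locally private $(\alpha,\beta)$-PAC learner using $p(d)\log(2/\beta)/(\alpha\eps\eta)^2$ samples.
\end{enumerate}
Both PAC learners run in time $\poly(d,1/\eta,1/\alpha,1/\eps,\log(2/\beta))$.
\end{theorem}

Theorem~\ref{thm:dense} is the case $1/\eta=\lceil d^b\rceil$.

\subsection{Dense One-Way Sequences}

Fix a polynomial-time generator $G$ with seed length $\lambda\ge d$, and let $K=(d+1)\lambda$. Apply Theorem~\ref{thm:disp} with $n$ the least power of two that is at least $(d+1)KD^3/\eta$. Since $K\ge d^2$ and $\eta\ge2^{-d}$, we have $n\le2^K$ for large $d$. These choices give
\begin{equation}\label{eq:params}
W\ge(d+1)KD^2/\eta\qquad\text{and}\qquad n,W\le\poly(K)/\eta.
\end{equation}

As in~\cite{GGM86}, a $\lambda$-bit seed for a dyadic interval determines seeds for its two halves, by one application of $G$. A \emph{token for $r$}, where $0\le r\le N$, consists of one seed for each maximal dyadic subinterval of $[0,r)$. We store it as a $K$-bit string with one block per interval length, filling unused blocks with zeros. Thus a token for $N$ is a single seed, and the only token for $0$ is $0^K$. These are essentially Blum's strings, indexed in the opposite direction.

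A token $\tau$ for $r$ determines the seeds of all dyadic subintervals of $[0,r)$. In particular, it determines a token $\tau|_u$ for each $u\le r$. It also determines a bit $b_\tau(x)$ for each $x<r$, namely the first bit of the seed of $\{x\}$. Both are computable in time $\poly(K)$, and
\begin{equation}\label{eq:restrict}
(\tau|_u)|_v=\tau|_v\quad(v\le u),\qquad b_{\tau|_u}(x)=b_\tau(x)\quad(x<u).
\end{equation}

For $\tau\in\bits^K$ and a shift $s\in\Z_W$, define the set of \emph{forbidden cells}
\[F(\tau,s)=\bigcup_{\ell=1}^K\bigl(s+\Gamma(\tau_1\cdots\tau_\ell)\bigr).\]
Let $\tau$ be a token for $r$. A point $x\in[0,N)$ is \emph{allowed} by $(r,\tau,s)$ if
\[\Gamma(x)\cap F(\tau|_u,s)=\emptyset\quad\text{whenever $u\le r$ is the start of a dyadic interval containing $x$.}\]
By~\eqref{eq:restrict}, whether a point $x\le r$ is allowed depends only on $x$, $\tau|_x$, and $s$.

\begin{definition}
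Let $\tau$ be a token for $r$, let $s\in\Z_W$, and let $H\subseteq[r,N)$. The tuple $(r,\tau,s,H)$ is \emph{valid} if
\begin{itemize}
\item[(V1)] every point of $H$ is allowed by $(r,\tau,s)$, and
\item[(V2)] $|\Gamma(H\cap I)|\le W/2$ for every dyadic interval $I$ with start greater than $r$.
\end{itemize}
The class $\dows_{d,\eta}$ contains, for each valid tuple, the concept
\[
c_{r,\tau,s,H}(x)=\begin{cases}
1&\text{if $x<r$, $b_\tau(x)=1$, and $x$ is allowed by $(r,\tau,s)$,}\\
1&\text{if }x\in H,\\
0&\text{otherwise.}
\end{cases}
\]
\end{definition}

The hard concepts are those with $r=N$. We include the others so that our learners can be proper. By (V2) and Theorem~\ref{thm:disp}, each dyadic interval in $(r,N)$ has fewer than $n$ points of $H$. Hence $|H|\le1+d(n-1)\le dn$, and concepts have descriptions of length $n\cdot\poly(K)$. Evaluation and validity testing take polynomial time, since (V2) only needs to be checked on intervals that meet $H$.

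\begin{proposition}\label{prop:hard}
Suppose $G$ is $(t,\nu)$-secure. Let $c=c_{N,\tau,s,\emptyset}$, where $\tau$ is a uniform token for $N$ and $s$ is an independent uniform shift. For every $x$ and every circuit $A$ of size at most $t-\poly(K)$,
\[\Pr[A(\tau|_x,s)\ne c(x)]\ge\frac{1-\eta}2-d\nu.\]
\end{proposition}

\begin{proof}
First fix any token for $x$. If $x$ is not allowed, then one of its $D$ cells equals $s+w$, where $w$ is one of $D$ cells of one of $K$ prefixes of one of at most $d+1$ tokens. None of these cells $w$ depends on $s$. So $x$ fails to be allowed with probability at most $(d+1)KD^2/W\le\eta$ over $s$.

Now consider the path $I_d(x)\supset\dots\supset I_0(x)=\{x\}$. Following it takes $d$ applications of $G$, and $\tau|_x$ consists of the seeds of the left halves that the path does not enter. In hybrid $i$, replace the outputs of the first $i$ applications with independent uniform strings. For $i<d$, the seed of $I_{d-i}(x)$ in hybrid $i$ is uniform and is used only as an input to $G$. Hence passing to hybrid $i+1$ replaces one output of $G$, on a fresh seed, with a uniform string.

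Consider the following test, whose input is $\tau|_x$ and the seed of $\{x\}$. It samples $s$, computes $c(x)$ from these values, and accepts if $A(\tau|_x,s)\ne c(x)$. Generating a hybrid and running the test takes size $|A|+\poly(K)$, and auxiliary coins can be fixed by averaging. So the acceptance probabilities in hybrids $0$ and $d$ differ by at most $d\nu$.

In hybrid $d$, the seed of $\{x\}$ is uniform and independent of $(\tau|_x,s)$. Conditioned on $x$ being allowed, the test therefore accepts with probability $1/2$. Overall it accepts with probability at least $(1-\eta)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 1]
Take $\lambda=d^{\lceil(a+1)/\theta\rceil}$. Then $K=\poly(d)$ independently of $\eta$, and $G$ is $(2^{d^{a+1}},2^{-d^{a+1}})$-secure. By~\eqref{eq:restrict}, the labels $c(0),\dots,c(x-1)$ can be computed from $(\tau|_x,s)$. After fixing its coins, the online learner's prediction at $x$ can thus be computed from $(\tau|_x,s)$ by a circuit of size $2^{O(d^a)}$. By Proposition~\ref{prop:hard}, it is wrong with probability at least $(1-\eta)/2-d2^{-d^{a+1}}\ge\frac12-\eta$ for large $d$. Sum over $x$ and average over $(\tau,s)$.
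\end{proof}

\begin{remark}
Suppose we only have one-way functions secure against polynomial-size circuits. With $\lambda=d$ and $1/\eta=\poly(d)$, the same proof gives $(\frac12-\eta)T$ mistakes on the first $T=\poly(d)$ points, for every polynomial-time online learner. The learning algorithms below need no assumption.
\end{remark}

\subsection{Recovering a Token}

Any $n$ points and any $n$ tokens include a point and a token that share a cell. This is the observation by which Wigderson and Zuckerman~\cite{WZ99} obtain expanding graphs. To make it algorithmic, we forbade the cells of \emph{every prefix} of a token. This permits a prefix search of the kind used to find heavy hitters, e.g., in~\cite{BNST17}.

\begin{lemma}\label{lem:decode}
Let $U\subseteq\Z_W$ with $|U|>W/2$. Fewer than $nW$ pairs $(\tau,s)\in\bits^K\times\Z_W$ satisfy $F(\tau,s)\cap U=\emptyset$, and they can be listed in time $\poly(K,n)$.
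\end{lemma}

\begin{proof}
Fix $s$. Let $A_\ell$ be the set of $\ell$-bit strings all of whose nonempty prefixes $\rho$ satisfy $(s+\Gamma(\rho))\cap U=\emptyset$. For $\ell\ge1$, the padded members of $A_\ell$ are distinct, and their cells lie in the complement of $U-s$. That complement has fewer than $W/2$ elements, so $|A_\ell|<n$ by Theorem~\ref{thm:disp}. Starting from the empty string, compute $A_{\ell+1}$ by testing both extensions of each member of $A_\ell$. The set $A_K$ consists of exactly the desired strings $\tau$. Repeat for each $s$.
\end{proof}

Our learners access the decoder through a summary of the positive examples.

\begin{definition}
A \emph{summary} consists of a set of points $H_0$ and, for each dyadic interval $I$, a set of cells $U_I\supseteq\Gamma(H_0\cap I)$. Only the nonempty sets are stored. An interval is \emph{full} if $|U_I|>W/2$. The summary is \emph{sound} for a concept with positive set $P$ if $H_0\subseteq P$ and $U_I\subseteq\Gamma(P\cap I)$ for every $I$.
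\end{definition}

The procedure $\Cand$ takes a summary and does the following.
\begin{enumerate}
\item If some interval is full, choose a full interval $I^*$ with the largest start $r$. List the pairs $(\tau,s)$ given by Lemma~\ref{lem:decode} for $U_{I^*}$.
\item If no interval is full, set $r=0$ and list $(0^K,s)$ for all $s\in\Z_W$.
\item Output the concept $c_{r,\tau,s,H_0\cap[r,N)}$ for each listed pair that gives a valid tuple.
\end{enumerate}
On every summary, it runs in polynomial time and outputs at most $nW$ concepts.

\begin{lemma}\label{lem:cand}
If the summary is sound for $c\in\dows_{d,\eta}$, then $\Cand$ outputs a concept $c'$ that equals $c$ on $[0,r)$ and equals the indicator of $H_0$ on $[r,N)$.
\end{lemma}

\begin{proof}
Write $c=c_{r^*,\tau^*,s^*,H^*}$, and let $P$ be its positive set. If $I$ starts after $r^*$, then $P\cap I=H^*\cap I$, so soundness and (V2) imply that $I$ is not full. Hence $r\le r^*$, and we may define $\tau=\tau^*|_r$.

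We claim that $(\tau,s^*)$ is listed. This is clear if no interval is full. Otherwise, note that every point of $P$ is allowed by $(r^*,\tau^*,s^*)$. Since $I^*$ starts at $r\le r^*$, the set $\Gamma(P\cap I^*)$ misses $F(\tau,s^*)$. So does its subset $U_{I^*}$, proving the claim.

Next we check that $(r,\tau,s^*,H_0\cap[r,N))$ is valid. By~\eqref{eq:restrict}, the conditions for being allowed by $(r,\tau,s^*)$ are among those for being allowed by $(r^*,\tau^*,s^*)$. As $H_0\subseteq P$, this gives (V1). An interval $I$ starting after $r$ is not full and has $\Gamma(H_0\cap I)\subseteq U_I$, which gives (V2). Finally, the resulting concept agrees with $c$ on $[0,r)$ by~\eqref{eq:restrict}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 2]
Let $H_0$ be the set of positive points in $S$, and let $U_I=\Gamma(H_0\cap I)$. This summary is sound for the target, and the concept $c'$ of Lemma~\ref{lem:cand} is consistent with $S$. Test every candidate against $S$.
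\end{proof}

\subsection{Differential Privacy Tools}

A \emph{histogram with error $E$} for a sequence of items is a list of estimated counts, with unlisted items estimated as $0$, in which every estimate is within $E$ of the truth.

\begin{theorem}[Private Histograms]\label{thm:hist}
Given $m$ items from a finite universe $X$, a histogram with error $E$ can be computed with probability $1-\beta$, in time $\poly(m,\log|X|,1/\eps,\log(2/\beta))$, by
\begin{enumerate}
\item an $\eps$-differentially private algorithm with $E=O(\log(|X|/\beta)/\eps)$~\cite{BV18}, and
\item a non-interactive $\eps$-locally private algorithm with $E=O(\sqrt{m\log(|X|/\beta)}/\eps)$~\cite{BNS18}.
\end{enumerate}
\end{theorem}

\begin{lemma}[Private Selection]\label{lem:select}
Suppose we are given at most $k$ hypotheses, one of which has loss at most $\alpha/4$. With probability $1-\beta$, we can select one with loss at most $\alpha$. This takes $O(\log(2k/\beta)/(\alpha\eps))$ fresh examples with $\eps$-differential privacy, or $O(k\log(2k/\beta)/(\alpha\eps)^2)$ with $\eps$-local privacy.
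\end{lemma}

\begin{proof}
For the first bound, Chernoff bounds show that with probability $1-\beta/2$, the good hypothesis has empirical loss at most $\alpha/2$, and every hypothesis of loss above $\alpha$ has empirical loss above $3\alpha/4$. With probability $1-\beta/2$, the exponential mechanism~\cite{MT07} selects a hypothesis within $2\ln(2k/\beta)/\eps$ mistakes of the best. This is at most an $\alpha/4$ fraction of the sample.

For the second bound, give each hypothesis its own group of $O(\log(2k/\beta)/(\alpha\eps)^2)$ examples. Each example reports, by randomized response, whether that hypothesis errs on it. By Hoeffding's inequality, all losses are estimated to within $\alpha/4$ with probability $1-\beta$. Select the lowest estimate.
\end{proof}

As in~\cite{BV18}, we assume that uniform integers from any range can be sampled. Decreasing $\eps$ by a constant factor makes the probabilities in Lemma~\ref{lem:select} rational.

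\subsection{Privately Learning $\dows_{d,\eta}$}

Algorithm~\ref{alg} serves both privacy models. Only the implementations of Steps 1 and 4 differ.

\begin{algorithm}[ht]
\caption{Private Learner for $\dows_{d,\eta}$}\label{alg}
The input is split into two samples $S$ and $S'$. Let $J=(d+1)D$.
\begin{enumerate}
\item For each $0\le j\le d$ and $1\le y\le D$, map each positive example $x$ of $S$ to the item $(I_j(x),\Gamma_y(x))$, and each negative example to $\bot$. Compute a histogram of these items with privacy parameter $\eps/J$ and failure probability $\beta/(3J)$. Let $E$ be the error bound.
\item Let $V_I$ be the set of cells $w$ such that some histogram gives $(I,w)$ an estimate above $E$. Set
\[H_0=\{x:V_{\{x\}}\ne\emptyset\},\qquad U_I=V_I\cup\Gamma(H_0\cap I).\]
\item Run $\Cand$ on this summary. If it outputs nothing, return the all-$0$ concept $c_{0,0^K,0,\emptyset}$.
\item Select a candidate using Lemma~\ref{lem:select} on $S'$, with privacy parameter $\eps$ and failure probability $\beta/3$.
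\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Parts 3 and 4]
An example in $S$ is used only in $J$ computations, each with privacy parameter $\eps/J$. In the local model, its $J$ reports are sent together as one message. An example in $S'$ is used only in Step 4. So the algorithm has the claimed privacy on all inputs. It is proper, and it runs in time polynomial in $K$, $n$, and the sample size.

For accuracy, let $c$ be the target. With probability $1-\beta/3$, all histograms have error $E$. Suppose this happens. An estimate above $E$ then implies a positive count, so the summary is sound for $c$. An estimate of at most $E$ implies a count of at most $2E$. In particular, a point outside $H_0$ occurs at most $2E$ times as a positive example.

Let $r$ and $c'$ be as in Lemma~\ref{lem:cand}. The concept $c'$ errs only on positive points $x\ge r$ outside $H_0$. We count these errors in $S$. The point $r$ contributes at most $2E$. Partition $(r,N)$ into at most $d$ dyadic intervals, none of which is full. Within one such interval $I$, there are two kinds of errors.
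\begin{itemize}
\item Errors at points $x$ with $\Gamma(x)\subseteq U_I$. Since $|U_I|\le W/2$, there are at most $n-1$ such points. They contribute at most $2E(n-1)$.
\item Errors at points $x$ with $\Gamma_y(x)\notin U_I$ for some $y$. Each is counted by an item $(I,w)$ with $w\notin V_I$, in one of the $D$ histograms for intervals of this length. They contribute at most $2EDW$.
\end{itemize}
Altogether, $c'$ makes at most
\[2Ed(n+DW)\le E\cdot\poly(K)/\eta\]
mistakes on $S$, using~\eqref{eq:params}. We want this to be at most $\alpha|S|/8$.

Each histogram has a universe of size at most $NW+1\le2^{\poly(K)}$. So Theorem~\ref{thm:hist} gives $E\le\poly(K)\log(2/\beta)/\eps$ in the central model, and $E\le\poly(K)\sqrt{|S|\log(2/\beta)}/\eps$ in the local model. It therefore suffices to take, respectively,
\begin{equation}\label{eq:size}
|S|=\frac{\poly(K)\log(2/\beta)}{\alpha\eps\eta}
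\qquad\text{or}\qquad
|S|=\frac{\poly(K)\log(2/\beta)}{(\alpha\eps\eta)^2}.
\end{equation}

By a Chernoff bound, a fixed concept with loss above $\alpha/4$ has empirical loss at most $\alpha/8$ with probability at most $e^{-\alpha|S|/32}$. The class has at most $2^{\poly(K)/\eta}$ concepts. After enlarging the polynomial in~\eqref{eq:size}, the probability that this happens for any concept is at most $\beta/3$.

Thus with probability $1-2\beta/3$, the candidates include one with loss at most $\alpha/4$. There are at most $nW\le\poly(K)/\eta^2$ candidates, and they are independent of $S'$. By Lemma~\ref{lem:select}, Step 4 succeeds with probability $1-\beta/3$ when $|S'|$ also has the form~\eqref{eq:size}. Since $K$ is a polynomial in $d$ that does not depend on $\eta$, this completes the proof.
\end{proof}

\subsection{A Matching Conversion to Online Learning}

We now show that the dependence on $\eta$ and $\eps$ in Theorem~\ref{thm:main} is the best possible. Call a learner $L$ with $m$ samples \emph{$B$-stable} if
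\[\TV\bigl(L(P^m),L(Q^m)\bigr)\le B\cdot\TV(P,Q)\]
for all distributions $P,Q$ on labeled examples, where $\TV$ is total variation distance.

\begin{lemma}\label{lem:stable}
Every learner with $m$ samples is $m$-stable. It is $(\eps+\delta)m$-stable if it is $(\eps,\delta)$-differentially private, and $3\eps\sqrt m$-stable if it is $\eps$-locally private.
\end{lemma}

\begin{proof}
Couple the two samples so that they differ in $m\TV(P,Q)$ positions in expectation. Changing one position moves the output distribution by at most $1$ in general, and by at most $1-e^{-\eps}+\delta\le\eps+\delta$ under differential privacy. This proves the first two claims.

For a locally private algorithm, Duchi, Jordan, and Wainwright~\cite{DJW13} bound the Kullback--Leibler divergence between the two transcript distributions by $4(e^\eps-1)^2m\TV(P,Q)^2$. The last claim follows from Pinsker's inequality, since $\sqrt2(e^\eps-1)\le3\eps$.
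\end{proof}

Our conversion uses Cover's potential method for sequence prediction~\cite{Cov65}. We estimate the potential by assigning random labels to future points, as in~\cite{CS11}. It can also be viewed as a version of Yao's next-bit argument~\cite{Yao82}.

\begin{theorem}\label{thm:convert}
Let $L$ be a $B$-stable $(1/8,1/8)$-PAC learner for $\cC$ with $m$ samples, where $B\le N/8$. Then $\cC$ has an online learner with edge $1/(8(B+1))$. Each round takes $O(m^2)$ runs of $L$ and $\poly(m,d)$ additional time.
\end{theorem}

\begin{proof}
Write labels as $\pm1$. The online learner keeps a dictionary of past labels and answers repeated points from it. Extending a sequence cannot reduce the number of mistakes, so we may assume that the adversary presents each point exactly once, in a possibly adaptive order $x_1,\dots,x_N$.

For $g:[0,N)\to\{\pm1\}$, let $\bar h_g(x)$ be the expectation of $h(x)$ when $h$ is produced by $L$ from uniform points labeled by $g$. Define
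\[\Psi(g)=\frac1N\sum_xg(x)\bar h_g(x).\]
For the target $c$, the expected loss of $L$ is at most $1/4$, so $\Psi(c)\ge1/2$. Flipping one value of $g$ changes the example distribution by $1/N$ in total variation. It therefore changes each $\bar h_g(x)$ by at most $2B/N$, and changes $\Psi(g)$ by at most $2(B+1)/N$. For uniformly random $g$, pairing the functions that differ only at $x$ gives $\E[g(x)\bar h_g(x)]\le B/N$. Hence $\E[\Psi(g)]\le1/8$.

Let $\Phi_t$ be the average of $\Psi(g)$ over all $g$ that agree with the first $t$ labels. In round $t$, let $g$ be uniform among the functions that agree with the earlier labels, and let $g^\pm$ be $g$ with its value at $x_t$ set to $\pm1$. Put
\[\mu_t=\frac N2\,\E[\Psi(g^+)-\Psi(g^-)].\]
Then $|\mu_t|\le B+1$ and $\Phi_t-\Phi_{t-1}=c(x_t)\mu_t/N$. For every order,
\begin{equation}\label{eq:tel}
\sum_{t=1}^Nc(x_t)\mu_t=N(\Psi(c)-\Phi_0)\ge3N/8.
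\end{equation}

We next estimate $\mu_t$. Given points $z=(z_1,\dots,z_{m+1})$, sample $g$ on these points only. Run $L$ on $z_1,\dots,z_m$ labeled by $g^+$ and by $g^-$, obtaining $h^+$ and $h^-$. Let
\[Z=\tfrac12\bigl(g^+(z_{m+1})h^+(z_{m+1})-g^-(z_{m+1})h^-(z_{m+1})\bigr).\]
If $z$ is uniform, then $\E[Z]=\mu_t/N$. Moreover, $\E[Z\mid z]=0$ whenever $x_t$ does not occur in $z$.

Instead of using uniform $z$, place $x_t$ in a uniformly random position and fill the other positions uniformly. If $x_t$ occurs $k$ times in $z$, then the probability of $z$ is $Nk/(m+1)$ times its uniform probability. Under this distribution, $(m+1)Z/k$ therefore has mean $\mu_t$ and magnitude at most $m+1$. Average $64(m+1)^2$ independent copies, and truncate the result to $[-(B+1),B+1]$ to obtain $\hat\mu_t$. Truncation cannot increase the error, so $\E|\hat\mu_t-\mu_t|\le1/8$ conditioned on the past and on $x_t$.

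The learner predicts $+1$ with probability $\frac12+\frac{\hat\mu_t}{2(B+1)}$. By~\eqref{eq:tel}, its expected number of mistakes is
\[\frac N2-\frac{\E\sum_tc(x_t)\hat\mu_t}{2(B+1)}\le\frac N2-\frac{3N/8-N/8}{2(B+1)}=\Bigl(\frac12-\frac1{8(B+1)}\Bigr)N.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Fix $\alpha=\beta=1/8$. Since $m=\poly(d)$, Lemma~\ref{lem:stable} and Theorem~\ref{thm:convert} give edge $\Omega(1/B)$ in each model for large $d$. For the other direction, let $q$ be a large enough constant multiple of the polynomial $p$ in Theorem~\ref{thm:main}. If $B\le q(d)$, there is nothing to prove. Otherwise set $1/\eta=\lceil B/q(d)\rceil$. Part 3 or Part 4 then gives a learner with at most $m$ samples, where we use $\eps=1$ for the non-private case. Part 1 bounds the edge by $\eta\le q(d)/B$.
\end{proof}

By Lemma~\ref{lem:stable}, the rate $1/(\eps m)$ also holds for $(\eps,\delta)$-differential privacy whenever $\delta\le\eps$.

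\subsection{Comparison to Other Conversions}\label{sec:compare}

The conversion of~\cite{GHM19} achieves vanishing error, but runs a pure-private learner a number of times that is exponential in its sample size. Our learner uses more than $\lambda\ge d^{a+1}$ samples, so that conversion exceeds the time allowed in Theorem~\ref{thm:main}.

Kakade and Kalai~\cite{KK05} convert proper \emph{agnostic} learners into online learners when the set of points is known in advance. Applied to the whole cube, their method gives edge $1/2-o(1)$ in time $2^{O(d)}$. Part 2 of Theorem~\ref{thm:main} shows that a consistency algorithm cannot replace the agnostic learner, even to obtain a constant edge.

There are also unconditional lower bounds for online learners that access a class only through an optimization oracle~\cite{HK16,AHR25}. Those in~\cite{HK16} are polynomial in the number of experts. Those in~\cite{AHR25} either hide future points in an infinite domain or limit the learner to linearly many oracle calls. Our lower bound needs a cryptographic assumption, but it concerns an explicit class and permits time superpolynomial in the size of the domain.

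\section{Conclusion}

An efficient private learner always gives an online learner a small advantage over coin flipping, and dense one-way sequences show that in general it gives no more. Three questions remain.

\paragraph{The dependence on $d$.} The bounds in Theorem~\ref{thm:rates} differ by a fixed polynomial factor, which comes from the token length and the disperser. What is the correct factor, as a function of the online learner's running time?

\paragraph{Learners with very few samples.} Bun's approximate-private learner for $\ows$ uses only $\poly(\log^*d)$ samples~\cite{Bun20}, while ours needs enough samples to determine a token. Is there a dense separation in which the private learner uses $d^{o(1)}$ samples?

\paragraph{Simpler concepts.} Evaluating one of our concepts requires a pseudorandom function and a disperser. What is the weakest circuit class that contains a dense one-way sequence?

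\end{document}
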